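\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Uniform efficiency bounds for closed-form estimators\\ of discrete distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For many discrete distributions, Stein's Method of Moments turns a fixed test function into an estimator which is a ratio of two sample means. We ask how much efficiency must be lost when one test function has to serve all parameter values, and show that for two large classes the loss is bounded by an absolute constant. For Yule-type distributions with arbitrary rates, an explicit test function gives at most $4$ times the Cram\'er--Rao variance at every parameter value, and $4$ cannot be improved. For nondecreasing rates the optimal constant is $2$. For log-concave power series distributions, truncated to any interval, a second explicit test function achieves the factor $3$. Here no constant below $2$ is possible, and without log-concavity no constant exists.
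\end{abstract}

\noindent{\bf Keywords:} asymptotic efficiency; discrete distributions; log-concavity; Stein's method; truncated distributions

\section{Introduction}
The likelihood equation of a discrete model can rarely be solved by hand, in particular after truncation. Ratios of sample means have long been used instead, see \cite{moore,plackett} for the truncated Poisson distribution and \cite{patil} for power series distributions. Recently, Fischer \cite{fischer} obtained such estimators systematically by carrying Stein's Method of Moments \cite{ebner} over to the integers. One selects a \textit{test function} $f$, applies a \textit{Stein operator} $\A_\theta$ with $\E[\A_\theta f(X)]=0$, and solves the empirical version of this identity for $\theta$.

In \cite{fischer} the test functions are selected case by case. The author concedes that the closed form costs asymptotic efficiency, but the simulations there indicate that the cost is small. This raises the question whether a good test function always exists. The answer is not obvious, since the efficient test function depends on the unknown parameter, and it may change its shape completely as the parameter varies.

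We study this question for two classes which between them contain all one-parameter examples of \cite{fischer}. The first generalizes the Yule--Simon distribution to arbitrary birth rates. Without any assumption on the shape of the rates, we construct a Stein estimator whose asymptotic standard error is never more than twice the Cram\'er--Rao bound, and we exhibit a family in which no test function does better. The second class consists of the power series distributions. For log-concave weights, one formula gives an efficiency of at least $1/3$, whatever the weights, the truncation interval and the parameter.

Let us compare this with the closest work. For the zero-truncated Poisson distribution, Plackett \cite{plackett} found a fixed test function whose efficiency stays above $0.95$. The efficiency calculations in \cite{patil,fischer} also treat one family at a time. For continuous distributions, full efficiency is reached in \cite{ebner} by a two-step procedure, in which the test function is built from the derivative of the distribution function at a pilot estimate. Our test functions depend neither on the data nor on the parameter. Weighted score matching is related to Stein estimators in \cite{kume}, and \cite{nagai1,nagai2} characterize when score matching and estimators from more general scoring rules are exactly efficient. In \cite{koehler} the variance of score matching is bounded through a Poincar\'e constant, which depends on the model and the parameter. We are not aware of an earlier bound by an absolute constant for either class considered here.

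Our results have limitations. They are asymptotic and concern a scalar parameter. They are worst-case guarantees, so a test function tailored to a given family may do better. In the log-concave class we locate the optimal constant in $[2,3]$ but do not determine it, and this class does not contain the logarithmic distribution.

Section \ref{sec_est} fixes the efficiency criterion. Yule-type distributions are treated in Section \ref{sec_yule}, and power series distributions and their truncations in Section \ref{sec_ps}.

\section{Estimation}\label{sec_est}
Let $p_\theta$, $\theta\in\Theta\subset(0,\infty)$, be probability mass functions with support $U=\{a,\ldots,b\}$, where $-\infty\le a<b\le\infty$, and let $X\sim p_\theta$. As in \cite{fischer} we use the operator
\[
\A_\theta f(k)=\frac{\Delta^+(f\tau_\theta p_\theta)(k)}{p_\theta(k)},\qquad \Delta^+f(k)=f(k+1)-f(k),
\]
where $\tau_\theta$ is a given function. The \textit{boundary condition} on $f$ is that $f\tau_\theta p_\theta$ vanishes at $a$ and $b+1$, or tends to $0$ if the endpoint is infinite.

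In our models $\A_\theta f=\pm(\alpha-\theta\beta)$ with functions $\alpha,\beta$ that depend on $f$ but not on $\theta$. For an i.i.d.\ sample of size $n$, the Stein estimator is therefore $\hat\theta_n=\overline{\alpha(X)}/\overline{\beta(X)}$, where a bar denotes the sample mean. Suppose that the boundary condition holds, that $\A_\theta f(X)$ is square integrable, and that $\E[\beta(X)]$ is finite and nonzero. Then $\E[\A_\theta f(X)]=0$ by telescoping, and the central limit theorem and Slutsky's lemma give
\[
\sqrt n(\hat\theta_n-\theta)\xrightarrow{D}N\big(0,V^{\mathrm{ST}}(\theta)\big),\qquad V^{\mathrm{ST}}(\theta)=\frac{\E[(\A_\theta f(X))^2]}{\E[\beta(X)]^2}.
\]
If one of these conditions fails, we put $V^{\mathrm{ST}}(\theta)=\infty$. We write $V^{\mathrm{ML}}(\theta)$ for the inverse Fisher information and define
\[
\R_f(\theta)=\frac{V^{\mathrm{ST}}(\theta)}{V^{\mathrm{ML}}(\theta)},\qquad \R^\star=\inf_f\,\sup_{\theta\in\Theta}\R_f(\theta),
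\]
where the infimum runs over all test functions that do not depend on $\theta$. Thus $\R^\star$ is the smallest worst-case factor in sample size that a fixed test function can achieve in the given family.

\section{Yule-type distributions}\label{sec_yule}
Let $\lambda_1,\lambda_2,\ldots>0$ be known rates, put $t_k=1/\lambda_k$, and assume $\sum_kt_k=\infty$. For $\theta=\rho>0$ define
\[
h_k=\frac{\rho t_k}{1+\rho t_k},\qquad q_k=1-h_k,\qquad s_k=q_1\cdots q_k,\qquad p_k=s_{k-1}h_k=\rho t_ks_k,
\]
with $s_0=1$. The \textit{Yule-type distribution} on $U=\mathbb N$ has mass function $p_k$, so that $s_k=\Prob(X>k)$. It is the law of a pure birth process with rates $\lambda_k$, started at $1$ and observed at an independent exponential time of rate $\rho$. Such laws arise as degree distributions in preferential attachment trees \cite{rudas}. They also form the discrete proportional odds model of \cite{cox} with known baseline, so every distribution with support $\mathbb N$ belongs to such a family.

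We take $\tau_\rho(k)=\rho+\lambda_k$ and describe a test function with $f(1)=0$ by $v_k=\lambda_k\Delta^+f(k)$. Then
\[
\A_\rho f(k)=v_k-\rho f(k),\qquad f(k)=\sum_{j<k}t_jv_j,\qquad \hat\rho_n=\frac{\overline{v_X}}{\overline{f(X)}}.
\]
For $\lambda_k=k$ these are the estimators of \cite[Example 2.7]{fischer}. They divide weighted numbers of events by weighted numbers of survivors, as in the Mantel--Haenszel method \cite{mantel}.

\begin{Lemma}\label{lem_var}
Let
\[
I=\sum_kp_kq_k,\qquad M=\sum_kp_kv_k,\qquad W=\sum_k\frac{p_kv_k^2}{q_k}=\rho\sum_ks_{k-1}t_kv_k^2 .
\]
If $W<\infty$ and $M\neq0$, then $\R_f(\rho)=IW/M^2$. Otherwise $\R_f(\rho)=\infty$.
\end{Lemma}
\begin{proof}
The variables $\xi_k=\ind\{X=k\}-h_k\ind\{X\ge k\}$ are martingale differences with $\E[\xi_k^2]=p_kq_k$. The score is $\rho^{-1}\sum_k\xi_k$, so $V^{\mathrm{ML}}=\rho^2/I$. Moreover,
\[
Y_\ell:=\sum_{k\le\ell}\frac{v_k}{q_k}\xi_k=\A_\rho f(X)\ind\{X\le\ell\}-\rho f(\ell+1)\ind\{X>\ell\},
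\]
and $\E[Y_\ell^2]$ is the $\ell$th partial sum of $W$.

If $W<\infty$, then $Y_\ell\to\A_\rho f(X)$ in $L^2$, so $\E[(\A_\rho f(X))^2]=W$. The bound $\rho^2f(\ell+1)^2s_\ell\le W$ gives $f(\ell+1)s_\ell\to0$, which is the boundary condition. Since $\sum_kp_k|v_k|\le\sqrt{IW}$, Fubini's theorem gives $\rho\E[f(X)]=M$.

Conversely, let the boundary condition hold and let $\A_\rho f(X)$ be square integrable. By telescoping, $Y_\ell$ is the conditional expectation of $\A_\rho f(X)$ given $\min\{X,\ell+1\}$. Hence $W<\infty$.
\end{proof}

The efficient choice is thus $v_k\propto1/(1+\rho t_k)$, which depends on $\rho$. We replace it by
\begin{equation}\label{def_v}
v_k=\sqrt{\frac{P_{k-1}}{T_k}},\qquad T_k=t_1+\cdots+t_k,\qquad P_k=\prod_{j\le k}(1+\delta_j),\qquad \delta_j=\frac{t_j}{T_j},
\end{equation}
with $T_0=0$ and $P_0=1$. For constant rates $v_k$ is constant, and $\hat\rho_n$ is the maximum likelihood estimator of the geometric distribution.

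\begin{Theorem}\label{thm_four}
For all rates and all $\rho>0$, the test function given by \eqref{def_v} satisfies $\R_f(\rho)\le4$.
\end{Theorem}
\begin{proof}
Replacing $t_k$ by $\rho t_k$ multiplies all $v_k$ by the same constant, so we may assume $\rho=1$. Let $I_k,M_k,W_k$ be the partial sums of $I,M,W$, and put
\[
B_k=W_k+s_kP_k,\qquad G_k=4M_k^2-I_kB_k,\qquad y_k=\sqrt{P_k/T_k},
\]
where $y_k$ is defined for $k\ge1$. We have $v_k=y_k/\sqrt{1+\delta_k}$ and, for $k\ge2$,
\begin{equation}\label{eq_y}
v_k=y_{k-1}\sqrt{1-\delta_k},\qquad y_k=y_{k-1}\sqrt{1-\delta_k^2}.
\end{equation}
In particular $v_j\ge y_k/\sqrt2$ for $j\le k$. Together with $t_kv_k^2=P_k-P_{k-1}$, this gives
\begin{equation}\label{eq_basic}
s_k\le\frac1{1+T_k},\qquad I_k\le1-s_k,\qquad B_k\le(1+s_k)P_k,\qquad M_k\ge\frac{(1-s_k)y_k}{\sqrt2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq_B}
B_k-B_{k-1}=s_{k-1}P_{k-1}\big(\delta_k(1+q_k)-h_k\big)=p_kv_k^2(2-T_{k-1}).
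\end{equation}
Let $N$ be the first index with $T_N>2$. We treat the indices before, at and after $N$ separately.

\textit{Step 1.} We show that
\begin{equation}\label{eq_G}
G_k-G_{k-1}\ge2h_k^2p_kv_k^2,\qquad 1\le k\le N.
\end{equation}
Write $s=s_{k-1}$ and $T=T_{k-1}\le2$, and drop the index $k$ from $t,h,q,\delta$. By \eqref{eq_basic} and \eqref{eq_B},
\[
\frac{G_k-G_{k-1}}{p_kv_k^2}\ge\frac{8M_{k-1}}{v_k}+4sh-(1+sq)(Tq+2h)-(2-T)(1-s).
\]
From $s(1+T)\le1$ we get $T\le(1-s)(1+T)$ and $Ts\le1-s$, so $(1+sq)Tq\le(1-s)(T+2q)$. Also $2h(1+sq)=4sh+2h(1-s)-2sh^2$. The right-hand side is therefore at least
\[
\frac{8M_{k-1}}{v_k}-4(1-s)+2sh^2 .
\]
Since $\delta\ge t/(2+t)\ge h/2$, formulas \eqref{eq_y} and \eqref{eq_basic} yield
\[
8M_{k-1}/v_k\ge4\sqrt2(1-s)(1+h/4)\ge(4+2h)(1-s).
\]
For $k=1$ this is trivial because $s=1$. Now \eqref{eq_G} follows.

\textit{Step 2.} We show that
\begin{equation}\label{eq_N}
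G_N\ge s_N\max\{0,\,B_N-8M_Ny_N\}.
\end{equation}
Let $t,h,\delta$ refer to the index $N$. Since $G_0=0$ and $2\delta/(1+\delta)=2t/(T_{N-1}+2t)\ge h$, Step 1 gives
\[
G_N\ge2h^2s_NP_N\frac{\delta}{1+\delta}\ge s_NP_Nh^3 .
\]
On the other hand, by \eqref{eq_basic} and $T_N\le2+t$,
\[
\frac{B_N-8M_Ny_N}{P_N}\le1+s_N-\frac{4\sqrt2(1-s_N)}{T_N}\le1-\frac{4\sqrt2-1}{1+T_N}\le1-\frac4{3+t}.
\]
The last expression is at most $h^3$, because $(1-h^3)(3+t)=3+h(1-h)(1+2h)\le4$. This proves \eqref{eq_N}.

\textit{Step 3.} Fix $\ell\ge N$. We claim that $M_\ell-M_k\ge y_k(I_\ell-I_k)$ for $N\le k\le\ell$, and argue by downward induction from $k=\ell$. Suppose the claim holds for some $k>N$, and let $h,q,\delta$ refer to $k$. Using \eqref{eq_y}, $\sqrt x\ge x$ on $[0,1]$, and $I_\ell-I_k\le s_k$, we obtain
\begin{align*}
M_\ell-M_{k-1}-y_{k-1}(I_\ell-I_{k-1})&\ge p_k(v_k-y_{k-1}q)-(y_{k-1}-y_k)s_k\\
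&\ge y_{k-1}s_{k-1}\big(h(h-\delta)-q\delta^2\big).
\end{align*}
As $T_{k-1}>2$, we have $\delta\le t_k/(2+t_k)=h/(1+q)$. Thus $h-\delta\ge q\delta$ and $h\ge\delta$, and the claim follows.

Finally, \eqref{eq_B} shows that $W_\ell\le B_\ell\le B_N$, so $W<\infty$. With $i=I_\ell-I_N\in[0,s_N]$, Step 3 and \eqref{eq_N} give
\[
4M_\ell^2-I_\ell W_\ell\ge4(M_N+y_Ni)^2-(I_N+i)B_N\ge G_N-i(B_N-8M_Ny_N)\ge0 .
\]
It remains to let $\ell\to\infty$ and apply Lemma \ref{lem_var}.
\end{proof}

For the lower bounds, split $\mathbb N$ into two sets, and let $I',I''$ and $W',W''$ be the corresponding parts of $I$ and $W$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_split}
\R_f(\rho)^{-1/2}\le\sqrt{\frac{I'W'}{IW}}+\sqrt{\frac{I''W''}{IW}}
\end{equation}
whenever $\R_f(\rho)<\infty$.

\begin{Theorem}\label{thm_sharp}
If $\lambda_k=1/k!$, then every test function satisfies $\limsup_{\rho\to0}\R_f(\rho)\ge4$. Hence $\R^\star=4$ for this family.
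\end{Theorem}
\begin{proof}
We may assume that $\R_f(\rho)<\infty$ for all small $\rho$. Put $x_k=t_kv_k^2$ and $Q_k=x_1+\cdots+x_k$, which is positive for large $k$. Take $\rho=\rho_j=j^{-1/4}/j!$. As $j\to\infty$, we have $s_j\to1$ and $p_jq_j\sim j^{-1/4}$, whereas
\[
\sum_{k<j}p_kq_k\le\rho T_{j-1}=O(j^{-5/4}),\qquad \sum_{k>j}p_kq_k\le2s_{j+1}=O(j^{-3/4}).
\]
We apply \eqref{eq_split} to $\{j\}$ and its complement. Then $I''/I\to0$, $W'\le\rho x_j$ and $W\ge\rho s_jQ_{j+1}$, so
\[
\R_f(\rho_j)^{-1/2}\le\sqrt{x_j/Q_{j+1}}+o(1).
\]
With $z_j=Q_j/Q_{j+1}\in[0,1]$ we have
\[
x_j/Q_{j+1}=z_j(1-z_{j-1})\le(1+z_j-z_{j-1})^2/4 .
\]
A bounded sequence satisfies $\liminf_j(z_j-z_{j-1})\le0$, so $\liminf_jx_j/Q_{j+1}\le1/4$.
\end{proof}

\begin{Remark}
The end of this proof is the classical lower bound for the online bidding problem, whose optimal ratio $4$ is attained by doubling the bids, see \cite{chrobak}. Rule \eqref{def_v} adapts that idea. The quantity $P_k=1+Q_k$ nearly doubles when $t_k$ is much larger than $T_{k-1}$, and it grows in proportion to $T_k$ when the steps are small.
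\end{Remark}

For monotone rates a simpler estimator suffices.

\begin{Theorem}\label{thm_mono}
If the rates are nondecreasing, then $v_k=1$ gives $\R_f(\rho)\le2$ for all $\rho>0$. The supremum of $\R^\star$ over all nondecreasing rates is $2$.
\end{Theorem}
\begin{proof}
For $v_k=1$ we have $M=1$, $W\le1/q_1$ and $I\le p_1q_1+s_1\le2q_1$.

For the lower bound take $\lambda_1=1$ and $\lambda_k=\Lambda$ for $k\ge2$, and let $\Lambda\to\infty$. Split $\mathbb N$ into $\{1\}$ and its complement. At $\rho=\Lambda^{1/3}$ and at $\rho=\Lambda^{2/3}$ we have $I'/I\to1/2$. For any test function let
\[
\kappa(\rho)=\frac{W''}{W'}=\frac{1}{t_1v_1^2}\sum_{k\ge2}s_{k-1}t_kv_k^2\in[0,\infty].
\]
Each $s_{k-1}$ is the product of $1/(1+\rho)$ and a nonincreasing function of $\rho$, so $\kappa(\Lambda^{2/3})\le2\Lambda^{-1/3}\kappa(\Lambda^{1/3})$. Hence $\kappa(\Lambda^{1/3})\ge\Lambda^{1/6}$ or $\kappa(\Lambda^{2/3})\le2\Lambda^{-1/6}$. At the corresponding value of $\rho$, \eqref{eq_split} gives $\R_f(\rho)^{-1/2}\le2^{-1/2}+o(1)$, uniformly in $f$.
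\end{proof}

\begin{Example}
For the Yule--Simon distribution, $v_k=1$ gives $\hat\rho_n=1/\overline{H_{X-1}}$, where $H_k$ is the $k$th harmonic number. Its variance ratio is
\[
\R_f(\rho)=\E\Big[\frac{X}{X+\rho}\Big]\,\E\Big[\frac{X+\rho}{X}\Big]\le2 .
\]
At $\rho=1$ this equals $\frac{\pi^2}{6}\big(\frac{\pi^2}{6}-1\big)\approx1.06$.
\end{Example}

\section{Truncated power series distributions}\label{sec_ps}
Let $w_k>0$ for $k\in U$ and $w_k=0$ otherwise. We consider $p_k=p_\theta(k)\propto w_k\theta^k$, where $\Theta$ is the interior of the set of $\theta>0$ for which $\sum_kw_k\theta^k<\infty$. The weights are \textit{log-concave} if $w_k^2\ge w_{k-1}w_{k+1}$ for all $k$. Truncation to an interval preserves this property. Examples are the Poisson, binomial, noncentral hypergeometric and Conway--Maxwell--Poisson distributions, and the negative binomial distribution with shape at least $1$.

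With $\tau_\theta=1$ we get
\[
\A_\theta f(k)=\theta\frac{w_{k+1}}{w_k}f(k+1)-f(k),\qquad \hat\theta_n=\frac{\overline{f(X)}}{\overline{w_{X+1}f(X+1)/w_X}}.
\]
Let $\sigma^2=\operatorname{Var}(X)$, so that $V^{\mathrm{ML}}=\theta^2/\sigma^2$. Put $g_k=\theta^{-1/2}f(k)p_k$. Then $\A_\theta f=-\sqrt\theta\,\psi$ and
\begin{equation}\label{eq_R}
\R_f(\theta)=\frac{\sigma^2\,\E[\psi(X)^2]}{m^2},\qquad\text{where}\qquad \psi(k)=\frac{g_k-g_{k+1}}{p_k},\qquad m=\sum_kg_k .
\end{equation}
We propose the test function
\begin{equation}\label{def_f}
f(k)=\frac1{w_k}\sum_{j\ge0}\sqrt{w_{k+j}w_{k-1-j}},\qquad k\in U .
\end{equation}
With $u_k=\sqrt{p_k}$, it corresponds to
\begin{equation}\label{def_g}
g_k=\sum_{j\ge0}u_{k+j}u_{k-1-j}=\tfrac12(u*u)(2k-1).
\end{equation}
Thus $2g_k$ is the Hellinger affinity between the distribution and its mirror image about $k-\frac12$. A log-concave mass function has exponentially decaying tails. Hence the series converge, $0<m<\infty$, and the boundary condition holds.

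\begin{Theorem}\label{thm_three}
For all log-concave weights and all $\theta\in\Theta$, the test function \eqref{def_f} satisfies $\R_f(\theta)\le3$.
\end{Theorem}

By \eqref{eq_R}, the theorem is the product of the next two lemmas. In both, $p$ is a log-concave mass function and $g$ is given by \eqref{def_g}.

\begin{Lemma}\label{lem_J}
We have $\E[\psi(X)^2]\le2$.
\end{Lemma}
\begin{proof}
In the homogeneous form $\sum_k(g_k-g_{k+1})^2/p_k\le2\sum_kp_k$, the claim passes from finite restrictions of $p$ to $p$ itself by Fatou's lemma. So let $U$ be finite. For $a<k\le b$ put $r_k=u_k/u_{k-1}$.

We shall construct a sequence $G$ with $G_a=G_{b+1}=0$ and compare $\psi$ with $\chi(k)=(G_k-G_{k+1})/p_k$. We prove that $\E[\chi(X)^2]\le2$ and that, for $a<k\le b$,
\begin{equation}\label{eq_three}
g_k\le G_k,\qquad \chi(k)-\chi(k-1)\ge|r_k-r_k^{-1}|,\qquad \psi(k)-\psi(k-1)\ge-|r_k-r_k^{-1}| .
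\end{equation}
Summation by parts then completes the proof, since
\[
\E[\chi(X)^2]-\E[\psi(X)^2]=\sum_{k=a+1}^b(G_k-g_k)\big((\chi+\psi)(k)-(\chi+\psi)(k-1)\big)\ge0 .
\]

\textit{Step 1: construction of $G$.} Let $F_k=\Prob(X<k)$, $S_k=\Prob(X\ge k)$ and $q_k=S_{k+1}/S_k$, with $q_k=0$ for $k\ge b$. By log-concavity, $q_k$ is nonincreasing and
\begin{equation}\label{eq_lc}
q_{k-1}\le r_k^2,\qquad r_k^2F_{k-1}\le F_k .
\end{equation}
Let $c>a$ be the smallest index with $S_{c+1}\le F_c$. Then also $F_{c-1}\le S_c$. Reflection about $c-\frac12$ interchanges these two conditions. For $c\le k\le b$ define
\[
G_k=S_k\gamma_k,\qquad \gamma_k=\sqrt{\frac{F_c}{S_c}}+\sum_{j=c}^{k-1}\frac{1-q_j}{\sqrt{q_j}},
\]
and define $G_k$ for $a<k\le c$ by the reflected formula. Both give $G_c=\sqrt{F_cS_c}$. By symmetry it suffices to check \eqref{eq_three} for $k\ge c$.

Direct computation shows that $\chi(k)=\gamma_k-\sqrt{q_k}$ for $c\le k\le b$, and that
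\[
p_k\chi(k)^2=S_k\gamma_k^2-S_{k+1}\gamma_{k+1}^2+p_k\quad(c\le k<b),\qquad p_b\chi(b)^2=S_b\gamma_b^2 .
\]
Hence $\sum_{k\ge c}p_k\chi(k)^2\le F_c+S_c=1$. The same bound holds for the sum over $k<c$, so $\E[\chi(X)^2]\le2$.

\textit{Step 2: $g_k\le G_k$.} Let $\Pi_j=\sqrt{S_{k-j}S_{k+j}}$ for $0\le j\le k-c$. For $j<k-c$ write $q=q_{k-1-j}$ and $q'=q_{k+j}\le q$. Then $\Pi_{j+1}=\Pi_j\sqrt{q'/q}$, so $\Pi_j\le\Pi_0=S_k$. Since $\sqrt{(1-q)(1-q')}\le1-\sqrt{qq'}$ and $\sqrt q\le\sqrt{q_c}\le\gamma_c$, we have
\begin{align*}
u_{k+j}u_{k-1-j}=\Pi_j\sqrt{\frac{(1-q)(1-q')}{q}}&\le\Pi_j\frac{1-q}{\sqrt q}+\sqrt q\,(\Pi_j-\Pi_{j+1})\\
&\le S_k\frac{1-q}{\sqrt q}+\gamma_c(\Pi_j-\Pi_{j+1}).
\end{align*}
By the Cauchy--Schwarz inequality, the terms of \eqref{def_g} with $j\ge k-c$ contribute at most $\sqrt{F_cS_{2k-c}}=\gamma_c\Pi_{k-c}$. Adding up gives $g_k\le S_k(\gamma_k-\gamma_c)+\gamma_cS_k=G_k$.

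\textit{Step 3: increments of $\chi$.} Let
\[
D_k=q_{k-1}^{-1/2}-q_{k-1}^{1/2}=\frac{p_{k-1}}{\sqrt{S_{k-1}S_k}} .
\]
By \eqref{eq_lc}, $D_k\ge r_k^{-1}-r_k$. If $k>c$, then $\chi(k)-\chi(k-1)=D_k+\sqrt{q_{k-1}}-\sqrt{q_k}\ge D_k$. In this case $F_{k-1}\ge S_k$ and therefore $F_k\ge S_{k-1}$, so \eqref{eq_lc} also gives
\[
r_k-r_k^{-1}\le p_{k-1}/\sqrt{F_{k-1}F_k}\le D_k .
\]

For $k=c$ we may assume $r_c\le1$ by symmetry, and it suffices to show $\chi(c)-\chi(c-1)\ge D_c$. Put $e=S_c-F_{c-1}=S_{c-1}-F_c\ge0$. Using $q_c\le q_{c-1}$, we find
\begin{align*}
\chi(c)-\chi(c-1)-D_c&\ge\frac{\sqrt{S_c}-\sqrt{F_{c-1}}}{\sqrt{F_c}}-\frac{\sqrt{S_{c-1}}-\sqrt{F_c}}{\sqrt{S_c}}\\
&=\frac{e}{\sqrt{F_cS_c}+\sqrt{F_{c-1}F_c}}-\frac{e}{\sqrt{F_cS_c}+\sqrt{S_{c-1}S_c}} .
\end{align*}
This is nonnegative because $F_{c-1}\le S_c$ and $F_c\le S_{c-1}$.

\textit{Step 4: increments of $\psi$.} Fix $k$, let $r=r_k$, and put $\tilde u_i=u_ir^{k-i}/u_k$. This sequence is log-concave with $\tilde u_{k-1}=\tilde u_k=1$, so its maximum is $1$. Define $\tilde g$ from $\tilde u$ by \eqref{def_g}. Then $g_i=p_kr^{2i-2k-1}\tilde g_i$, which gives
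\[
\psi(k)-\psi(k-1)=rA+r^{-1}B,\qquad A=\tilde g_k-\tilde g_{k+1},\qquad B=\tilde g_k-\tilde g_{k-1}.
\]
Integrating over its level sets, we can write $\tilde u$ as an average of indicators of integer intervals containing $k-1$ and $k$. The convolution of two such indicators is $1$-Lipschitz, and it is concave on $\{2k-3,\ldots,2k+1\}$. The same is then true of $\tilde u*\tilde u$. Consequently $|A|,|B|\le1$ and $A+B\ge0$, which implies $rA+r^{-1}B\ge-|r-r^{-1}|$.
\end{proof}

The second lemma is related to the comparisons between variance and R\'enyi entropy in \cite{bobkov,nayar}, but it has to keep track of parity.

\begin{Lemma}\label{lem_m}
We have $\sigma^2\le\frac32m^2$.
\end{Lemma}
\begin{proof}
Let $d_L=\sum_ip_ip_{i+L}$. Then $\sigma^2=\Sigma_{\mathrm o}+\Sigma_{\mathrm e}$, where $\Sigma_{\mathrm o}$ and $\Sigma_{\mathrm e}$ are the sums of $L^2d_L$ over odd and even $L\ge1$, respectively. It suffices to prove
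\begin{equation}\label{eq_two}
m^2\ge\Sigma_{\mathrm o}+\tfrac12\Sigma_{\mathrm e}\qquad\text{and}\qquad\Sigma_{\mathrm e}\le2\Sigma_{\mathrm o}.
\end{equation}

By \eqref{def_g}, $m=(\sum_{i\text{ even}}u_i)(\sum_{i\text{ odd}}u_i)$. Hence $m^2$ is the sum of $u_{i_1}u_{i_2}u_{i_3}u_{i_4}$ over all quadruples with $i_1,i_2$ even and $i_3,i_4$ odd. The number of quadruples with minimum $i$ and maximum $j=i+L$ is
\[
N_L=\Big\lfloor\frac{(L+1)^2}4\Big\rfloor^2-2\Big\lfloor\frac{L^2}4\Big\rfloor^2+\Big\lfloor\frac{(L-1)^2}4\Big\rfloor^2=\begin{cases}L^2,&L\text{ odd},\\ L^2/2,&L\text{ even}.\end{cases}
\]
The map $l\mapsto i+j-l$, followed by an exchange of the two pairs if $L$ is odd, permutes these quadruples. Log-concavity gives $u_lu_{i+j-l}\ge u_iu_j$ for $i\le l\le j$. The geometric mean of their $N_L$ terms is therefore at least $p_ip_j$, and so is the arithmetic mean. This proves the first part of \eqref{eq_two}.

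Next we show that
\begin{equation}\label{eq_d}
d_L\le\tfrac12d_{L-1}+\tfrac32d_{L+1},\qquad L\ge2 .
\end{equation}
Assume $d_L>0$, and let $x_i,y_i,z_i$ be the $i$th terms of $d_{L-1},d_L,d_{L+1}$. Then $y_iy_{i+1}=x_{i+1}z_i$ and $y_i^2\le x_ix_{i+1}$. The sequence $y$ is log-concave. After shifting the index and scaling all three sequences, we may assume that its maximum is $y_0=1$. Then
\[
\sum_iy_i=1+\sum_i\min\{y_i,y_{i+1}\}.
\]
For $i\ne-1,0$ we use $\min\{y_i,y_{i+1}\}\le(x_{i+1}+z_i)/2$. Since $z_{-1}=y_{-1}/x_0$ and $z_0=y_1/x_1$, it remains to check that
\[
1+\eta(x_0)+\eta(x_1)\le\frac{x_0+x_1}2,\qquad \eta(x)=\max\Big\{0,1-\frac3{2x}\Big\}.
\]
The inequality $(x-2)^2\ge0$ gives $\eta(x)\le(x+1/x)/2-1$. If $x_0\le1$, the claim follows from $\eta(x_0)=0$ and $1/x_1\le x_0$. The case $x_1\le1$ is symmetric. If both exceed $1$, it follows from $\eta(x)\le(x-1)/2$ for $x\ge1$. This proves \eqref{eq_d}.

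Finally, $(d_L)_{L\in\mathbb Z}$ is symmetric, and it is log-concave as a convolution of log-concave sequences. Thus it is nonincreasing for $L\ge0$. Together with \eqref{eq_d}, this gives
\[
4d_2\le2d_1+6d_3,\qquad16d_4\le8d_3+8d_4\le12d_3+12d_5,\qquad36d_6\le36d_5,
\]
and $L^2d_L\le2(L-1)^2d_{L-1}$ for $L\ge8$. Summing yields $\Sigma_{\mathrm e}\le2\Sigma_{\mathrm o}$.
\end{proof}

Three support points are enough to show that a loss is unavoidable and that log-concavity cannot be dropped.

\begin{Theorem}\label{thm_lower}
Let $U=\{0,1,2\}$ and $(w_0,w_1,w_2)=(1,\omega,1)$, which is log-concave if and only if $\omega\ge1$. Then $\liminf_{\omega\to\infty}\R^\star\ge2$ and $\lim_{\omega\to0}\R^\star=\infty$.
\end{Theorem}
\begin{proof}
Put $x=\omega f(1)$ and $y=f(2)$, and normalize so that $x^2+y^2=1$. With $c=\theta+1/\theta$, formula \eqref{eq_R} reads
\[
\R_f(\theta)=\frac{\omega c+4}{\omega+c}\cdot\frac{\theta+(x-\theta y)^2/\omega}{(x+\theta y)^2}.
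\]
This is invariant under $(x,y,\theta)\mapsto(y,x,1/\theta)$, so we may assume $|y|\le|x|$. For $\theta=\sqrt\omega\to\infty$ the first factor is $(1+o(1))\theta$, and the second is at least $\theta/(1+\theta/\sqrt2)^2$. The product of these bounds tends to $2$. For $\theta=1/2$ we have $|x-\theta y|\ge|x+\theta y|/3$, so $\R_f(1/2)\ge4/(9\omega(\omega+5/2))$.
\end{proof}

\begin{Example}
For the truncated geometric distribution, \eqref{def_f} becomes $f(k)=\min\{k-a,\,b+1-k\}$. This is the distance to the boundary, which is also the weight used for truncated score matching in \cite{liu}. For $a=0$ and $b=\infty$ we recover the maximum likelihood estimator $\overline X/(1+\overline X)$.
\end{Example}

\begin{Example}
For the Poisson distribution truncated to $\{a,\ldots,b\}$ we obtain
\[
f(k)=\sum_{j=0}^{\min\{k-1-a,\,b-k\}}\frac{k!}{\sqrt{(k+j)!\,(k-1-j)!}},\qquad \hat\theta_n=\frac{\overline{f(X)}}{\overline{f(X+1)/(X+1)}},
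\]
and $\R_f(\theta)\le3$ for all $a$, $b$ and $\theta$.

Such uniformity fails if one simply sets a test function to zero at the boundary. For $b=\infty$, the choice in \cite[Example 2.10]{fischer} is $f_0(k)=k^2\ind\{k>a\}$ in our normalization. Let $\theta=qa$ with fixed $q\in(0,1)$, and let $a\to\infty$. Then $\Prob(X=a+j)\to(1-q)q^j$, and these probabilities are bounded by $q^j$. By dominated convergence,
\[
\sigma^2\to\frac{q}{(1-q)^2},\qquad a^{-2}\E[f_0(X)]\to q,\qquad a^{-4}\E[(\A_\theta f_0(X))^2]\to q(1-q).
\]
Hence $\R_{f_0}(qa)\to1/(1-q)$, which is arbitrarily large for $q$ close to $1$.
\end{Example}

\begin{thebibliography}{99}
\bibitem{nayar} M. Bia{\l}obrzeski and P. Nayar. R\'enyi entropy and variance comparison for symmetric log-concave random variables. arXiv:2108.10100, 2021.
\bibitem{bobkov} S. G. Bobkov, A. Marsiglietti, and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. arXiv:2007.11030, 2020.
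\bibitem{chrobak} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. \textit{Algorithmica}, 50:455--478, 2008.
\bibitem{cox} D. R. Cox. Regression models and life-tables. \textit{J. Roy. Statist. Soc. Ser. B}, 34:187--220, 1972.
\bibitem{ebner} B. Ebner, A. Fischer, R. E. Gaunt, B. Picker, and Y. Swan. Stein's method of moments. arXiv:2305.19031, 2023.
\bibitem{fischer} A. Fischer. New closed-form estimators for discrete distributions. arXiv:2510.18503, 2025.
\bibitem{koehler} F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726, 2022.
\bibitem{kume} A. Kume and S. G. Walker. On Stein's method of moments and generalized score matching. arXiv:2602.06482, 2026.
\bibitem{liu} S. Liu, T. Kanamori, and D. J. Williams. Estimating density models with truncation boundaries using score matching. \textit{J. Mach. Learn. Res.}, 23, 2022.
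\bibitem{mantel} N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. \textit{J. Natl. Cancer Inst.}, 22:719--748, 1959.
\bibitem{moore} P. G. Moore. The estimation of the Poisson parameter from a truncated distribution. \textit{Biometrika}, 39:247--251, 1952.
\bibitem{nagai1} M. Nagai and K. Yano. The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843, 2026.
\bibitem{nagai2} M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.
\bibitem{patil} G. P. Patil. Asymptotic bias and variance of ratio estimates in generalized power series distributions and certain applications. \textit{Sankhy\=a Ser. A}, 23, 1961.
\bibitem{plackett} R. L. Plackett. The truncated Poisson distribution. \textit{Biometrics}, 9:485--488, 1953.
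\bibitem{rudas} A. Rudas, B. T\'oth, and B. Valk\'o. Random trees and general branching processes. \textit{Random Structures Algorithms}, 31:186--202, 2007.
\end{thebibliography}

\end{document}
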